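\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\VR}{\operatorname{VR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\epsilon}{\varepsilon}

\title{Moments of the Euler characteristic and the total Betti number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Euler characteristic and the total Betti number of the Vietoris-Rips complex of $n$ random points on a closed Riemannian manifold at a fixed scale. Both can be exponentially large in $n$. We show that their moments are nevertheless subexponential at every scale, and that at small scales they converge in every $L^p$ to the invariants of the manifold. For metrics near the round metric on $S^m$ we find the scale at which convergence ends. Generically it is followed by an interval, on almost all of which the expected total Betti number has order exactly $n^{(m+2)(m-1)/(2m)}$ and the variance of the Euler characteristic has at least this order.
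\end{abstract}

\maketitle

\section{Introduction}
A common way to summarize a point cloud is to plot a numerical invariant of its Vietoris-Rips complex against the scale parameter. The stability theorem for barcodes \cite{CSO} does not control such a curve, since arbitrarily many short bars may pass through a given scale.
Paik and van Koert \cite{PvK} study the expectation value of the curve instead. For $n$ random points on a closed Riemannian manifold $M$ and a small fixed scale, they prove that the expectation of an invariant $T$ tends to $T(M)$ and that its variance tends to $0$, provided that $T$ is bounded by a polynomial in $n$.

This hypothesis admits each Betti number $b_k$. It excludes the Euler characteristic $\chi$, which is the other main example in their paper, and the total Betti number $\beta=\sum_k b_k$. Indeed, in dimension at least two and at every small scale, $6N$ points can have $\chi=1-2^N$, see Remark~\ref{rem:exp}. Samples that fail to be dense are exponentially rare, but their invariants may be exponentially large. So we ask whether the convergence theorem holds for $\chi$ and $\beta$, and if it does, where and how it ends as the scale grows.

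Throughout, $M$ is a closed, connected, smooth Riemannian manifold of dimension $m\geq2$, and $\X_n=\{X_1,\ldots,X_n\}$ consists of independent samples from a probability measure $\mu$ with a positive continuous density. Homology is taken over a fixed field, and $T(\X,t):=T(\VR(\X,t))$. We call a scale $t$ {\bf stable} for $T$ if $T(\X,t)$ has the same value $T_t$ for all sufficiently dense finite sets $\X\subset M$. By Latschev's theorem, every $t$ in some interval $(0,\epsilon_0)$ is stable for every homotopy invariant, with $T_t=T(M)$.

\begin{theorem}
\label{thm:conv}
Let $t>0$ and $p\geq1$. Then
$$
\lim_{n\to\infty}\tfrac1n\log\E[\beta(\X_n,t)^p]=0,
$$
and this remains true for any Borel probability measure on any compact metric space.
Suppose further that $T$ is a homotopy invariant and that, for some $a$, we have $|T(K)|\leq a(n\beta(K))^a$ whenever $K$ has at most $n$ vertices. If $t$ is stable for $T$ on $M$, then there are $c,C>0$ with
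$$
\E\big[|T(\X_n,t)-T_t|^p\big]\leq Ce^{-cn}.
$$
In particular, $\E[\chi(\X_n,t)]\to\chi(M)$ and $\Var[\chi(\X_n,t)]\to0$ for all $t\in(0,\epsilon_0)$.
\end{theorem}

There are reasons to expect that almost every scale is stable. This is so on the circle \cite{AA}, where the random complexes fluctuate only near isolated scales \cite{Lim,Park}. On a general manifold, M\'emoli and Wang \cite{MW} show that the homology of the infinite complex $\VR(M,t)$ in a given degree changes only on a set of scales of Hausdorff dimension zero. Our second theorem shows that the expectation is wrong, even for nearly round spheres. Put
$$
\zeta:=\arccos\Big(\frac{-1}{m+1}\Big),\qquad \alpha:=\frac{(m+2)(m-1)}{2m}.
$$

\begin{theorem}
\label{thm:sphere}
There are a number $t_*>\zeta$ and a $C^\infty$-neighborhood $\mathcal U$ of the unit round metric on $S^m$ with the following property. Every $g\in\mathcal U$ determines numbers $t_-\leq t_+<t_*$, and $t_-<t_+$ on an open dense subset of $\mathcal U$. Moreover,
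\begin{itemize}
\item Every $t\in(0,t_*)\setminus[t_-,t_+]$ is stable for $\chi$ and $\beta$, so both converge in every $L^p$. For $t<t_-$ the limits are $\chi(S^m)$ and $\beta(S^m)$.
\item For every $t\in[t_-,t_+]$ outside a closed set of measure zero, there are $c,C>0$ such that for large $n$ and $m+1\leq k\leq m(m+3)/2$,
$$
cn^\alpha\leq\E[b_k(\X_n,t)]\leq\E[\beta(\X_n,t)]\leq Cn^\alpha
\quad\text{and}\quad
\Var[\chi(\X_n,t)]\geq cn^\alpha .
$$
\end{itemize}
\end{theorem}

The growth is linear on surfaces and superlinear in higher dimensions. The lower bounds do not depend on the topology of the sphere.

\begin{corollary}
\label{cor:all}
On every closed connected manifold of dimension $m\geq2$ there are a nonempty open set of metrics and an open interval of scales for which both lower bounds of Theorem~\ref{thm:sphere} hold.
\end{corollary}

Let us compare these statements with the literature. Limit theorems for random complexes mostly let the scale shrink with $n$, see \cite{BK} and, for the Euler characteristic, \cite{TO}. Refinements of Latschev's theorem such as \cite{Majhi,Kom} concern dense samples, whereas the difficulty in Theorem~\ref{thm:conv} lies in the other samples. The nearest estimate we know is Yamaji's subexponential bound for the number of maximal cliques of a planar random geometric graph \cite{Yamaji}, which holds with high probability.

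The closest precedent for Theorem~\ref{thm:sphere} is due to Adamaszek, Adams and Reddy \cite{AAR}. On an ellipse with the Euclidean distance, which is not Riemannian, they construct dense subsets with arbitrarily large $b_2$ over an interval of scales. We know of no earlier Riemannian example for the Vietoris-Rips complex. Like them, we detect homology by cross-polytopes. The configurations behind our examples are Riemannian versions of Katz's pointwise extremal sets \cite{Katz}, and $\zeta$ is known to be the scale where the infinite complex of the round sphere first changes its homotopy type \cite{LMO}.

Two points remain open on the interval $[t_-,t_+]$. We have no matching upper bound for the variance, and we do not decide whether the diverging Betti numbers cancel well enough for $\E[\chi(\X_n,t)]$ alone to converge.

\section{Preliminaries}

\subsection{Simplicial complexes and their Betti numbers}
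The simplices of $\VR(\X,t)$ are the nonempty subsets of $\X$ of diameter at most $t$. This is a {\bf flag complex}: pairwise adjacent vertices span a simplex. We write $\tilde\beta(K)$ for the total dimension of the reduced homology of $K$. It equals $1$ if $K$ is empty and $\beta(K)-1$ otherwise. We use the following standard facts.
\begin{itemize}
\item The total Betti number of a filtered finite chain complex is at most the sum of those of the successive quotients. In particular, $\tilde\beta(K)\leq\tilde\beta(K-x)+\tilde\beta(\operatorname{lk}x)$ for a vertex $x$.
\item If a simplex has contractible link, then deleting all simplices that contain it gives a subcomplex whose inclusion is a homotopy equivalence.
\end{itemize}

The first proposition borrows from the container method \cite{KW} the idea of covering all cliques by a few sets that are nearly cliques.

\begin{proposition}
\label{prop:cover}
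Let $K$ be a finite flag complex, and let $A_l\subset U_l$, $l=1,\ldots,N$, be sets of vertices. Suppose that each $A_l$ is a simplex or empty, and that every simplex lies in some $U_l$. Then
$$
\tilde\beta(K)\leq2^{N+1}\max_l2^{|U_l\setminus A_l|}.
$$
\end{proposition}
\begin{proof}
Links and deletions of vertices in a flag complex are induced subcomplexes, and a subcomplex induced on a subset of $A_l$ has $\tilde\beta\leq1$. Removing the other vertices one at a time, we see that a subcomplex induced on a subset of $U_l$ has $\tilde\beta\leq2^{|U_l\setminus A_l|}$. By repeated use of the Mayer-Vietoris sequence, $\beta(K)$ is at most the sum of $\beta$ over the subcomplexes induced on the $2^N-1$ intersections of the sets $U_l$.
\end{proof}

For flag complexes, the next statement is Barmak's lemma on star clusters \cite{Barmak}. We say that a vertex $z$ {\bf sees} a simplex $\tau$ if it is equal or adjacent to each vertex of $\tau$.

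\begin{proposition}
\label{prop:star}
Let $Z$ be a nonempty set of pairwise adjacent vertices in a finite complex $L$. Suppose that every simplex is seen by some $z\in Z$, and that $\tau\cup\{z\}\in L$ whenever $z\in Z$ sees $\tau\in L$. Then $L$ is contractible.
\end{proposition}
\begin{proof}
The closed stars of the points of $Z$ cover $L$. The intersection of the stars of $z_1,\ldots,z_r$ is a cone with apex $z_1$. So $L$ is homotopy equivalent to the nerve, which is a simplex.
\end{proof}

\subsection{Dense samples}
We write $B_r(x)$ for the open ball, and call $\X$ {\bf $\delta$-dense} if it meets every ball of radius $\delta$. The letters $c,C$ denote positive constants that are independent of $n$ and may change from line to line. As in the proof of \cite[Proposition 4.1]{PvK}, a finite cover by balls of radius $\delta/2$ gives
\begin{equation}
\label{eq:dense}
\mathbb P(\X_n\text{ is not $\delta$-dense})\leq Ce^{-cn}
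\end{equation}
for each fixed $\delta>0$.

\begin{theorem}[Latschev \cite{Latschev}]
\label{thm:latschev}
There is $\epsilon_0>0$ such that for each $t\in(0,\epsilon_0)$ and every sufficiently dense finite set $\X\subset M$, the complex $\VR(\X,t)$ is homotopy equivalent to $M$.
\end{theorem}

\subsection{Locked simplices in Riemannian manifolds}
Put $v:=m+2$ and $\ell:=\binom v2$, so that $\alpha=v-\ell/m$. Define
$$
D:M^v\longrightarrow\R^\ell,\qquad q\longmapsto\big(d(q_i,q_j)\big)_{i<j}.
$$
Away from the diagonal and the cut locus, the distance is smooth and depends smoothly on the metric. There we let $u_{ij}=u_{ij}(q)$ be the gradient of $d(\cdot,q_j)$ at $q_i$. This is the unit vector pointing away from $q_j$.

\begin{definition}
A tuple $p\in M^v$ is a {\bf locked simplex} of side $t>0$ if
\begin{itemize}
\item for $i\neq j$ we have $d(p_i,p_j)=t$, and $p_j$ is not in the cut locus of $p_i$;
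\item $\langle u_{ij},u_{il}\rangle<0$ whenever $i,j,l$ are distinct;
\item the only points at distance at most $t$ from all the $p_i$ are the $p_i$ themselves.
\end{itemize}
It is {\bf transverse} if $D$ is a submersion at $p$.
\end{definition}

Recall that $m+1$ vectors in $\R^m$ with pairwise negative inner products satisfy a linear relation with positive coefficients, and that any $m$ of them are independent. So no two of the vectors $u_{ij}$ at $p_i$ are opposite, and every unit vector at $p_i$ has inner product at least $c$ with one of them.

\begin{proposition}
\label{prop:locked}
Let $p$ be a locked simplex for a metric $g$. There are small disjoint neighborhoods $V_i$ of the $p_i$ and a number $\gamma\in(0,1)$ such that the following holds for all metrics near $g$ and all $q$ near $p$.
\begin{enumerate}
\item[(a)] For every $x\in V_i$ there is $j\neq i$ with $d(x,y)\geq d(q_i,y)+\gamma\, d(x,q_i)$ for all $y\in V_j$.
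\item[(b)] For $j\neq i$ and $0<r\leq\gamma$, there is a ball of radius $\gamma r$ in $B_r(q_i)\subset V_i$ whose points $z$ satisfy $d(z,y)<d(q_i,y)$ for all $y\in V_l$ with $l\neq i,j$.
\item[(c)] Every $y\in M$ satisfies $\max_jd(y,q_j)\geq\min_{i\neq j}d(q_i,q_j)+\gamma\min_id(y,q_i)$.
\end{enumerate}
In particular, if $q$ is equilateral, then it is locked.
\end{proposition}
\begin{proof}
Let $V_i$ be a small ball in normal coordinates at $p_i$. For $y\in V_j$, the gradient of $d(\cdot,y)$ on $V_i$ is then as close to $u_{ij}$ as we wish. Integrating along the coordinate segment from $q_i$ to $x$ gives (a). For (b), center the ball at $q_i+ru_{ij}/2$. If $\gamma$ is small, the segment from $q_i$ to $z$ has direction close to $u_{ij}$, so $d(\cdot,y)$ decreases along it.

For $y\in\bigcup V_i$, (c) follows from (a). On the compact complement, $\max_jd(y,p_j)$ exceeds the side of $p$ by a fixed amount, so (c) holds there after decreasing $\gamma$. The last claim follows from (c).
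\end{proof}

\section{Proof of the convergence theorem}
We bound all induced subcomplexes at once, as this will be needed in Section~\ref{sec:sphere}.

\begin{proposition}
\label{prop:subexp}
Let $\mu$ be a Borel probability measure on a compact metric space. For all $t,\theta>0$ and $p\geq1$ there is $C$ such that
$$
\E\Big[\max_{Y\subset\X_n}\tilde\beta(\VR(Y,t))^p\Big]\leq Ce^{\theta n}.
$$
\end{proposition}
\begin{proof}
The nonempty compact sets of diameter at most $t$ form a compact space in the Hausdorff metric. For each such set $A$, choose an open set $U_A\supset A$ with $\mu(U_A\setminus A)\leq2^{-p}\theta$. The families $\{A'\mid A'\subset U_A\}$ form an open cover of this space. A finite subcover gives pairs $A_l\subset U_l$, $l=1,\ldots,N$, such that every set of diameter at most $t$ lies in some $U_l$.

Let $n_l$ be the number of samples in $U_l\setminus A_l$. Proposition~\ref{prop:cover} applies to the sets $Y\cap A_l\subset Y\cap U_l$ for every $Y\subset\X_n$. Hence the expectation is at most
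\[
2^{p(N+1)}\sum_{l=1}^N\E[2^{pn_l}]\leq 2^{p(N+1)}N(1+\theta)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The first claim follows from Proposition~\ref{prop:subexp}, because $1\leq\beta=\tilde\beta+1$. If $t$ is stable, then $T(\X_n,t)=T_t$ whenever $\X_n$ is $\delta$-dense, for some $\delta>0$. By the Cauchy-Schwarz inequality,
$$
\E\big[|T(\X_n,t)-T_t|^p\big]^2\leq\mathbb P(\X_n\text{ is not $\delta$-dense})\cdot\E\big[|T(\X_n,t)-T_t|^{2p}\big].
$$
The first factor is exponentially small by \eqref{eq:dense}. The second is at most $e^{o(n)}$ by the first claim.
\end{proof}

\begin{remark}
\label{rem:exp}
No deterministic subexponential bound holds at any scale $t$ below the injectivity radius. To see this we use joins, as Goff does in \cite{Goff}, together with the parallel segments of \cite[Section 5.2]{CSO}. Take $N$ geodesic segments of length $t$ with a common midpoint and different tangent lines. Endpoints of different segments are at distance less than $t$.

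Prolong each segment backwards by a small length $r$ to a point $o$, and choose three unit vectors $w_1,w_2,w_3$ at $o$ very close to its direction. The distance from $\exp_o(rw_i)$ to $\exp_o((r+t)w_j)$ is at least $t$, with equality exactly when $i=j$. These six points span two triangles joined by three edges, which is homotopy equivalent to $S^1\vee S^1$. The complex of all $6N$ points is the join of $N$ such pieces, so $\chi=1-2^N$ and $\beta=1+2^N$. Slightly decreasing the radius $r+t$ makes all inequalities strict, so this complex occurs with positive probability.
\end{remark}

\section{Lower bounds for expectation values and variances}
In this section $M$ contains a transverse locked simplex $p$ of side $t$. We take $n$ large and put $s:=n^{-1/m}$. All tuples $q$ are taken from a small fixed neighborhood of $p$. By transversality, the tuples with $D(q)$ in a given cube of side $cs$ near $(t,\ldots,t)$ have measure comparable to $s^\ell$.

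\begin{proposition}
\label{prop:betti}
For $v-1\leq k\leq\ell-1$ we have $\E[b_k(\X_n,t)]\geq cn^\alpha$.
\end{proposition}
\begin{proof}
Choose a set $F$ of $k+1$ unordered pairs of indices that contains $\{1,2\},\{2,3\},\ldots,\{v,1\}$. Let $Q$ be the set of $q$ whose $\ell$ distances are all within $s/10$ of $t-3s/2$. For $q\in Q$ and $\{i,j\}\in F$ put
$$
W_{ij}:=B_{s/10}\big(\exp_{q_i}(su_{ij})\big).
$$
These are $2k+2$ disjoint balls. Let $\mathcal A_q$ be the event that each of them contains exactly one sample and that $N_q:=\bigcup_iB_{7s/\gamma}(q_i)$ contains no other. All these sets have measure comparable to $1/n$, so $\mathbb P(\mathcal A_q)\geq c$.

For $z\in W_{ia}$ and $z'\in W_{jb}$ with $i\neq j$, Taylor's formula gives
$$
\Big|d(z,z')-t-s\big(\langle u_{ij},u_{ia}\rangle+\langle u_{ji},u_{jb}\rangle-\tfrac32\big)\Big|\leq\tfrac3{10}s+Cs^2 .
$$
Each inner product is either $1$ or negative, so $d(z,z')>t$ exactly when $(a,b)=(j,i)$. On $\mathcal A_q$, the samples in $N_q$ therefore span the boundary $\Sigma$ of a cross-polytope, which is a $k$-sphere.

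Choose a facet $\tau$ of $\Sigma$ that contains the samples in $W_{12},W_{23},\ldots,W_{v1}$. A common neighbor of $\tau$ is within $t+2s$ of every $q_i$, so it lies in $N_q$ by Proposition~\ref{prop:locked}(c). Hence $\tau$ is a maximal simplex of $\VR(\X_n,t)$, and its coefficient in every boundary is zero.

Suppose that $\tau$ also lies in the sphere $\Sigma'$ given by another event $\mathcal A_{q'}$. The vertices of $\Sigma'$ in $V_i$ are within $4s$ of each other, and one of them belongs to $\tau$. So all vertices of $\Sigma'$ lie in $N_q$, and $\Sigma'=\Sigma$. It follows that the distinct spheres obtained in this way are linearly independent in homology.

A given sphere arises only from a set of tuples $q$ of measure at most $Cs^{mv}$. We conclude that
\[
\E[b_k(\X_n,t)]\geq cs^{-mv}\int_Q\mathbb P(\mathcal A_q)\,d\mu^v\geq cs^{\ell-mv}=cn^\alpha.\qedhere
\]
\end{proof}

\begin{proposition}
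\label{prop:var}
We have $\Var[\chi(\X_n,t)]\geq cn^\alpha$.
\end{proposition}
\begin{proof}
Write $\chi$ as the sum of $(-1)^{|S|-1}\mathbf 1\{\diam\{X_i\}_{i\in S}\leq t\}$ over the nonempty index sets $S$. Let $f(X_1,\ldots,X_v)$ be the conditional expectation, given $X_1,\ldots,X_v$, of the sum of the terms with $S\supset\{1,\ldots,v\}$. Let $\E_i$ denote integration over $X_i$. The operator $\prod_{i\leq v}(1-\E_i)$ annihilates all other terms. So Hoeffding's orthogonal decomposition \cite{Hoeffding} gives
$$
\Var[\chi]\geq\binom nv\E[h^2],\qquad h:=\prod_{i\leq v}(1-\E_i)f .
$$
Let $X'$ be an independent copy of $X=(X_1,\ldots,X_v)$, and obtain $X^J$ from $X$ by using $X_i'$ for $i\in J$. The alternating sums of $f(X^J)$ and of $h(X^J)$ agree, and the $2^v$ variables $h(X^J)$ are orthogonal. Hence
\begin{equation}
\label{eq:alt}
2^v\,\E[h^2]=\E\Big[\Big(\sum_J(-1)^{|J|}f(X^J)\Big)^2\Big].
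\end{equation}

Put $p_i':=\exp_{p_i}(\eta u_{i,i+1})$, with indices modulo $v$. At $\eta=0$, the derivatives of $d(p_i',p_{i+1})$ and $d(p_i',p_{i+1}')$ are $1$ and $1+\langle u_{i+1,i},u_{i+1,i+2}\rangle>0$. So both distances exceed $t$ for a small fixed $\eta>0$. If $X$ is near $p$ and $X'$ is near $p'$, then every $X^J$ with $J\neq\emptyset$ has diameter greater than $t$, and the sum in \eqref{eq:alt} equals $f(X)$.

Suppose also that all distances in $X$ lie in $[t-\theta s,t]$. By Proposition~\ref{prop:locked}(c), the common neighbors of $X$ in $M$ have measure at most $C\theta^m/n$. The term $S=\{1,\ldots,v\}$ contributes $\pm1$ to $f(X)$, so
$$
|f(X)|\geq1-\sum_{j\geq1}\binom nj\Big(\frac{C\theta^m}n\Big)^j\geq2-e^{C\theta^m}\geq\frac12
$$
for a small fixed $\theta$. These conditions on $X$ and $X'$ hold with probability at least $cs^\ell$. Therefore $\Var[\chi]\geq cn^vs^\ell=cn^\alpha$.
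\end{proof}

\section{Probability on a nearly round sphere}
\label{sec:sphere}
Let $g_0$ be the round metric on $S^m\subset\R^{m+1}$. The vertices $p_1,\ldots,p_v$ of an inscribed regular simplex form a locked simplex of side $\zeta$. Indeed, $\langle u_{ij},u_{il}\rangle=-1/m$, and the inequalities $\langle y,p_i\rangle\geq\cos\zeta$ cut out the convex hull of the $p_i$, which meets the sphere only in its vertices.

We will twice use the following form of Jung's theorem.
\begin{enumerate}
\item[(J)] If unit vectors in $\R^N$ have pairwise inner products at least $-1/N$, and their convex hull contains $0$, then they include the $N+1$ vertices of a regular simplex.
\end{enumerate}
To see this, write $0$ as a convex combination of $N+1$ of them with weights $\lambda_i$. Squaring gives $0\geq\sum\lambda_i^2-(1-\sum\lambda_i^2)/N\geq0$, and equality forces the claim.

We call a compact subset of $S^m$ {\bf full} if its convex hull in $\R^{m+1}$ contains $0$. From now on, distances refer to a metric $g\in\mathcal U$. Each statement below holds if $t_*>\zeta$ is close enough to $\zeta$ and $\mathcal U$ is then taken small enough. In particular, the injectivity radius exceeds $t_*$.

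\begin{proposition}
\label{prop:full}
Among nonempty compact sets of diameter at most $t_*$, the following holds.
\begin{enumerate}
\item[(a)] The full sets are as close as we wish to regular simplices in the Hausdorff metric. There is $\eta>0$ such that every full set is at distance more than $\eta$ from every non-full set.
\item[(b)] If $\sigma$ is not full, $\diam\sigma\leq t$, $0<t\leq t_*$ and $x\in\sigma$, then the directions from $x$ to the points of $\sigma$ at distance exactly $t$ lie in an open half-space.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal C$ be the compact space of nonempty compact sets of round diameter at most $\zeta$. Its full members are the regular simplices, by (J) and because these are locked. Fullness is a closed condition, and every set near a regular simplex is full. So $\mathcal C$ is the disjoint union of two compact parts, the full and the non-full one. As $g\to g_0$ and $t_*\to\zeta$, the sets under consideration approach $\mathcal C$ uniformly. This proves (a).

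Suppose that (b) fails along a sequence with $g\to g_0$ and $t\to t_0\leq\zeta$. By Carath\'eodory's theorem, each time $m+1$ of the directions have $0$ in their convex hull. Pass to a convergent subsequence. By the spherical law of cosines, or the Euclidean one if $t_0=0$, the limiting directions have inner products at least $\cos t_0/(1+\cos t_0)\geq-1/m$. By (J) equality holds throughout. So $t_0=\zeta$, and $x$ and the $m+1$ points converge to a regular simplex. Then $\sigma$ is eventually full, a contradiction.
\end{proof}

By (a), a full set of diameter at most $t_*$ splits into $v$ small {\bf clusters}. The space of regular simplices is compact, so Proposition~\ref{prop:locked} applies with a single $\gamma$ to all full $v$-tuples of diameter at most $t_*$, with the clusters contained in the sets $V_i$.

\begin{proposition}
\label{prop:side}
Up to relabeling, the full equilateral $v$-tuples of side at most $t_*$ form a smooth family $q_g(R)$, $R\in SO(m+1)$, of locked simplices. Let $\lambda_g(R)$ be the side of $q_g(R)$, and let $t_-$ and $t_+$ be its minimum and maximum. Then $t_+<t_*$, and
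\begin{enumerate}
\item[(a)] $q_g(R)$ is transverse at every regular point $R$ of $\lambda_g$;
\item[(b)] no full set has diameter less than $t_-$;
\item[(c)] $t_-<t_+$ on an open dense subset of $\mathcal U$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\mathbf 1:=(1,\ldots,1)$ and $\Phi_g(q,t):=D(q)-t\mathbf 1$. We first compute the kernel of $d\Phi_{g_0}$ at $(p,\zeta)$ for a regular simplex $p$. Suppose that velocities $w_i\perp p_i$ change all distances at the same rate, so that $\langle w_i,p_j\rangle+\langle p_i,w_j\rangle=\rho$ for $i\neq j$. As $\sum p_i=0$, summing over $i$ and $j$ gives $\rho=0$, and summing over $i$ alone then gives $\sum w_i=0$. So $p_i\mapsto w_i$ extends to a skew-symmetric linear map.

The kernel is thus tangent to the $SO(m+1)$-orbit of $(p,\zeta)$. Its dimension is $m(m+1)/2=mv+1-\ell$, so $\Phi_{g_0}$ is a submersion along the orbit. By the implicit function theorem, each fiber of a small tubular neighborhood of the orbit contains exactly one zero $(q_g(R),\lambda_g(R))$ of $\Phi_g$, depending smoothly on $R$ and $g$. With Propositions~\ref{prop:full}(a) and~\ref{prop:locked}, this gives the family, and $t_+<t_*$ for small $\mathcal U$.

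At a regular point of $\lambda_g$, differentiating $D(q_g)=\lambda_g\mathbf 1$ shows that $\mathbf 1$ is in the image of $dD$. Since $\Phi_g$ is a submersion, (a) follows.

For $g_0$, the differentials of the $\ell$ distances at $p$ add up to zero, because $|\sum q_i|^2$ is minimal at $p$. This is their only relation, as $dD$ has rank at least $\ell-1$. Hence any $\ell-1$ of them are independent, also for nearby metrics and tuples. A full $v$-tuple of least diameter is therefore equilateral, since otherwise its longest distances could all be decreased. Every full set contains a full $v$-tuple, so (b) follows.

Openness in (c) is clear. For density, suppose that $\lambda_g$ is constant, and let $q=q_g(\mathrm{id})$. The family is then tangent to the kernel of $dD$, so the differentials of the distances at $q$ satisfy a relation. Its coefficients $\omega_{ij}$ can be normalized to be close to $1$. Choose $R$ such that $q_1$ lies on none of the geodesic edges of $q_g(R)$; a rotation with this property for $g_0$ works for all nearby $g$. Take a smooth $\phi\geq0$ that is positive at $q_1$ and vanishes near these edges, and put $g_\epsilon:=(1+\epsilon\phi)g$. Then $\lambda_{g_\epsilon}(R)$ does not depend on small $\epsilon\geq0$. On the other hand, differentiating $\Phi_{g_\epsilon}=0$ and applying the relation gives
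\begin{equation}
\label{eq:variation}
\Big(\sum_{i<j}\omega_{ij}\Big)\frac{d}{d\epsilon}\Big|_{\epsilon=0}\lambda_{g_\epsilon}(\mathrm{id})=\frac12\sum_{i<j}\omega_{ij}\int_{[q_i,q_j]}\phi .
\end{equation}
This is positive, so $\lambda_{g_\epsilon}$ is not constant for small $\epsilon>0$.
\end{proof}

The non-full simplices of $\VR(\X,t)$ form a subcomplex $K'(\X,t)$. We show that it always recovers the sphere.

\begin{proposition}
\label{prop:nonfull}
Let $0<t<t_*$. For every sufficiently dense finite set $\X$ we have $K'(\X,t)\simeq S^m$, and adding a point to $\X$ induces a homotopy equivalence.
\end{proposition}
\begin{proof}
Put $r:=\min(\eta,t/3)$. Let $\sigma$ be a non-full compact set of diameter at most $t$, and let $x\in\sigma$. By Proposition~\ref{prop:full}(b), a small move of $x$ gives $z\in B_r(x)$ with $\max_{y\in\sigma}d(z,y)<t$. By Proposition~\ref{prop:full}(a), the non-full sets of diameter at most $t_*$ form a compact space. So there is $0<\kappa<\min(t/3,t_*-t)$ such that
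\begin{equation}
\label{eq:room}
B_r(x)\cap\bigcap_{y\in\sigma}B_{t-\kappa}(y)\quad\text{contains a ball of radius }\kappa
\end{equation}
whenever $\sigma$ is not full, $\diam\sigma\leq t+\kappa$ and $x\in\sigma$.

Consider a graph on $\X$ that contains all pairs at distance at most $t-\kappa$ and no pair at distance more than $t+\kappa$, and form the complex of its non-full cliques. Let $\sigma$ be either a vertex $x$ such that $\X\setminus\{x\}$ is $\kappa$-dense, or, if $\X$ is $\kappa$-dense, an edge at $x$ of length more than $t-\kappa$. We claim that the link $L$ of $\sigma$ is contractible.

Let $Z$ be the set of vertices of $L$ in $B_r(x)$. Adding points of $B_r(x)$ to a non-full clique containing $x$ cannot produce a full clique, by the choice of $\eta$. Since $2r<t-\kappa$, the points of $Z$ are pairwise adjacent in $L$, and $\tau\cup\{z\}\in L$ whenever $z\in Z$ sees $\tau$. If $\tau$ is a simplex of $L$ or empty, then \eqref{eq:room} for $\sigma\cup\tau$ provides a point of $\X\setminus\sigma$ that lies in $Z$ and sees $\tau$. Proposition~\ref{prop:star} proves the claim.

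Now add vertices and edges one at a time, and compare two sets through their union. We find that $K'(\X,t')$ has the same homotopy type for all $\kappa$-dense $\X$ and all $t'\in[t-\kappa,t+\kappa]$, and that adding a point is a homotopy equivalence. This type is a locally constant function of $t\in(0,t_*)$. For small $t$ no simplex is full, so the type is that of $S^m$ by Theorem~\ref{thm:latschev}.
\end{proof}

It remains to control the full simplices. Fix $t<t_*$, and let $F(\X)$ be the relative chain complex of the pair $(\VR(\X,t),K'(\X,t))$. For a full simplex $q$ with $v$ vertices, define its {\bf slack} as
$$
s(q):=t-\min_{i\neq j}d(q_i,q_j).
$$

\begin{proposition}
\label{prop:link}
Let $\X$ be finite and $q_1\in\X$. Then
$$
\beta\big(F(\X)/F(\X\setminus\{q_1\})\big)\leq\sum_q\tilde\beta(L_q),
$$
where $q$ runs over the full simplices with $v$ vertices that contain $q_1$, and $L_q$ is the Vietoris-Rips complex of a certain set of common neighbors of $q$ in $\X\setminus q$. If $s(q)>0$, there are at most $v^2$ balls of radius $\gamma^2s(q)/8$, depending only on $q$ and $q_1$, such that $L_q$ is contractible whenever they all meet $\X$.
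\end{proposition}
\begin{proof}
The quotient is spanned by the full simplices that contain $q_1$. Order $\X$ by increasing distance from $q_1$, breaking ties arbitrarily. To such a simplex assign the face $q$ that consists of $q_1$ and the last point of each other cluster. Passing to a full face that contains $q_1$ either preserves $q$ or lowers the sum of the ranks of its points, so this sum defines a filtration.

Let $L_q$ be the Vietoris-Rips complex of those common neighbors of $q$ that lie in $V_1$, or lie in some $V_j$ with $j\neq1$ and precede $q_j$. The simplices assigned to $q$ are the sets $q\cup\tau$ with $\tau\in L_q$ or $\tau=\emptyset$. So the quotients of the filtration are sums of shifted augmented chain complexes of the $L_q$. This proves the inequality.

Put $r:=\gamma s(q)/8$. For $i\neq j$ and $j\neq1$, take the ball of Proposition~\ref{prop:locked}(b), and suppose that it contains a point $z_{ij}\in\X$. This point is within $r$ of $q_i$, and it is strictly closer than $q_i$ to every point of $V_l$ for $l\neq i,j$. Define
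$$
Z:=\{z_{ij}\mid d(q_i,q_j)<t-2r\}.
$$
The points of $Z$ are common neighbors of $q$. They are vertices of $L_q$, because $z_{ij}$ is closer to $q_1$ than $q_i$ is when $i\neq1$. Next consider $z_{ij},z_{ab}\in Z$ with $a\neq i$. If $d(q_i,q_a)<t-2r$, they are clearly adjacent. Otherwise $j\neq a$ and $b\neq i$, so $d(z_{ij},z_{ab})<d(q_i,z_{ab})<d(q_i,q_a)\leq t$. Thus the points of $Z$ are pairwise adjacent.

By Proposition~\ref{prop:star}, it suffices to show that every $\tau$, a simplex of $L_q$ or empty, is seen by a point of $Z$. Suppose that $\tau$ is not. We claim that for all $i\neq j$ there is
$$
y_{ij}\in(q\cup\tau)\cap V_j\quad\text{with}\quad d(q_i,y_{ij})\geq t-2r .
$$
Let $j\neq1$. If $q_j$ does not qualify, then $z_{ij}\in Z$, so some point of $\tau$ is farther than $t$ from $z_{ij}$. That point must lie in $V_j$, and it qualifies. For $j=1$ we can take $q_1$, since $d(q_1,q_i)\geq d(q_1,y_{1i})$.

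Proposition~\ref{prop:locked}(a) now shows that every point of $(q\cup\tau)\cap V_i$ is within $2r/\gamma$ of $q_i$, as it is within $t$ of all the $y_{ij}$. Hence for all $i\neq j$,
$$
d(q_i,q_j)\geq d(q_i,y_{ij})-d(y_{ij},q_j)\geq t-4r/\gamma=t-s(q)/2 .
$$
This contradicts the definition of the slack.
\end{proof}

The links that are not contractible are rare but may have large homology. This is the difficulty of Theorem~\ref{thm:conv} again, now on the length scale $s(q)$.

\begin{proposition}
\label{prop:upper}
If $t\in[t_-,t_+]$ is a regular value of $\lambda_g$, then $\E[\beta(F(\X_n))]\leq Cn^\alpha$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:link} with $q_1=X_n$. Condition on $v$ of the samples forming a full simplex $q$ with slack $s=s(q)$, which is almost surely positive. Uniformly in $q$,
\begin{equation}
\label{eq:rare}
\mathbb P\big(\tilde\beta(L_q)\neq0\mid q\big)\leq Ce^{-cns^m}.
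\end{equation}
We claim that for every $\theta\in(0,1)$,
\begin{equation}
\label{eq:second}
\E[\tilde\beta(L_q)^2\mid q]\leq C_\theta\, e^{C\theta ns^m},
\end{equation}
where $C$ does not depend on $\theta$. For $s$ bounded below this follows from Proposition~\ref{prop:subexp}, so we may assume that $s$ is small in terms of $\theta$.

By Proposition~\ref{prop:locked}(c), the vertices of $L_q$ lie in the balls $N_i:=B_{2s/\gamma}(q_i)$. For $y\in N_i$ and $y'\in N_j$ with $i\neq j$,
\begin{equation}
\label{eq:add}
d(y,y')=d(y,q_j)+d(y',q_i)-d(q_i,q_j)+O(s^2).
\end{equation}
For a simplex $\tau$ of $L_q$, let $a_{ij}$ be the maximum of $d(\cdot,q_j)$ on $(q\cup\tau)\cap N_i$, rounded up to a multiple of $\theta s$. The maximum lies in $[t-s,t]$. So the number of arrays $a$ that can occur, over all samples, is bounded in terms of $\theta$. For each of them put
$$
U_a:=\bigcup_i\{y\in N_i\mid d(y,q_j)\leq a_{ij}\text{ for all }j\neq i\},
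$$
and define $A_a$ in the same way with $a_{ij}-2\theta s$. Then $\tau\subset U_a$ and $\mu(U_a\setminus A_a)\leq C\theta s^m$.

Take $y\in A_a\cap N_i$ and $y'\in A_a\cap N_j$, and compare them with the points of $q\cup\tau$ at which the two maxima are attained. Then \eqref{eq:add} gives $d(y,y')\leq t-2\theta s+O(s^2)\leq t$. So $A_a$ has diameter at most $t$. Proposition~\ref{prop:cover} bounds the left side of \eqref{eq:second} by $C_\theta(1+3C\theta s^m)^n$, which proves the claim.

For a small fixed $\theta$, the Cauchy-Schwarz inequality turns \eqref{eq:rare} and \eqref{eq:second} into
$$
\E[\tilde\beta(L_q)\mid q]\leq Ce^{-cns^m}.
$$
The full equilateral tuples of side $t$ form a compact set along which $D$ is a submersion. Hence the full tuples of diameter at most $t$ and slack at most $r$ have measure at most $Cr^\ell$. Splitting the range of the slack into intervals of length $n^{-1/m}$, we obtain
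$$
\E\big[\beta(F(\X_n)/F(\X_{n-1}))\big]\leq Cn^{v-1}\sum_{j\geq0}e^{-cj^m}\big((j+1)n^{-1/m}\big)^\ell\leq Cn^{\alpha-1}.
$$
Summing over the filtration $F(\X_1)\subset\dots\subset F(\X_n)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Take $t_\pm$ from Proposition~\ref{prop:side}. For $t<t_-$ there are no full simplices, so $\VR(\X,t)\simeq S^m$ for dense $\X$ by Proposition~\ref{prop:nonfull}.

For $t_+<t<t_*$ no full simplex has slack zero, so the slack is bounded below by compactness. By Propositions~\ref{prop:nonfull} and~\ref{prop:link}, adding a point to a sufficiently dense set induces isomorphisms on the homology of $K'$ and of $F$. By the five lemma the same holds for $\VR$. Comparing two dense sets through their union, we see that $t$ is stable for $\chi$ and $\beta$. Theorem~\ref{thm:conv} now gives the first statement.

By Sard's theorem, the critical values of $\lambda_g$ form a closed set of measure zero. Every other $t\in[t_-,t_+]$ is the side of a transverse locked simplex. Propositions~\ref{prop:betti} and~\ref{prop:var} give the lower bounds, since $v-1=m+1$ and $\ell-1=m(m+3)/2$.

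If $\X_n$ is sufficiently dense, then $\beta(\X_n,t)\leq2+\beta(F(\X_n))$ by Proposition~\ref{prop:nonfull}. The other samples contribute $o(1)$ to $\E[\beta(\X_n,t)]$, by \eqref{eq:dense}, Theorem~\ref{thm:conv} and the Cauchy-Schwarz inequality. So Proposition~\ref{prop:upper} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
By Proposition~\ref{prop:side}, some metric on $S^m$ has a transverse locked simplex $p$, say of side $t$. Choose a point $o$ on none of its edges, and small neighborhoods $V_i$ of the $p_i$. Replace $B_r(o)$ by the complement of a ball in the given manifold, and extend the metric smoothly in any way.

Since $d(p_i,o)+d(o,p_j)>t$, the distances between $V_i$ and $V_j$ are unchanged for small $r$. Outside $\bigcup V_i$ we had $\max_jd(\cdot,p_j)\geq t+c$. Distances between old points drop by at most $2r$, and a new point is at distance at least $d(o,p_j)-r$ from $p_j$. So $p$ remains a transverse locked simplex.

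By transversality and Proposition~\ref{prop:locked}, every nearby metric has a transverse locked simplex of every side near $t$. Propositions~\ref{prop:betti} and~\ref{prop:var} apply to these.
\end{proof}

\begin{remark}
An explicit example is the metric $(1+\epsilon xyz)g_0$ on $S^2$ with small $\epsilon>0$. On the edges of the regular tetrahedron whose vertices are $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs, the function $xyz$ is nonnegative and not identically zero. On the antipodal tetrahedron it has the opposite sign. Formula \eqref{eq:variation} with $\omega_{ij}=1$ gives $t_-<\arccos(-1/3)<t_+$. At almost every scale between $t_-$ and $t_+$, the expectation values of $b_3$, $b_4$ and $b_5$ grow linearly in $n$.
\end{remark}

\end{document}
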